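# Local Roots, Minimum Vertex Cuts and Connectivity Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** One root vertex splits the minimum edge cuts of a network into two intersecting families. Minimum vertex cuts can require a linear number of roots. We show that each root can be confined to a subset of the vertices so that no vertex lies in more than 78 of these subsets. This holds in every digraph with positive vertex capacities, whatever its connectivity.

It follows that all minimum vertex cuts of such a digraph, with $n$ vertices and $m\ge n$ edges, can be represented by acyclic graphs of total size $O(m\log(n^2/m))$. The previous bound is larger by a factor $n$, or by the connectivity when capacities are unit. A Monte Carlo algorithm builds the representation with $O(n\log n)$ maximum flow computations and $O(nm\log n)$ further time.

A second consequence is a polynomial-time 78-approximation for raising the vertex connectivity of a directed or undirected graph by one at minimum cost. This gives an $O(\log k)$-approximation for the minimum-cost $k$-connected spanning subgraph problem, for every $k$. Both results remove a factor $\log\frac{n}{n-k}$ from the best ratios known to us.

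## 1. Introduction

Let $G=(V,E)$ be a digraph in which each vertex $v$ has a positive capacity $c(v)$. A *cut* is a pair $(A,B)$ of disjoint nonempty vertex sets with no edge from $A$ to $B$. Its *separator* is $V-A-B$. The cut is *minimum* if its separator has the least possible capacity. That capacity is the *connectivity* $\kappa$.

Much of the theory of edge cuts begins by fixing a root. Every edge cut has the root on one side or the other, so the minimum edge cuts fall into two intersecting families. Gabow [Ga] showed that intersecting families have centroids. He used them to represent all minimum edge cuts of a directed network in space $O(m\log(n^2/m))$.

For vertex cuts the root may lie in the separator. The usual remedy is to repeat the work for all $n$ roots, or for $\kappa+1$ roots when capacities are unit. That many roots can be necessary, up to a constant factor. For instance, delete a directed Hamiltonian cycle from a complete digraph with unit capacities. There are $n$ minimum cuts, and each vertex is outside the separator of only two of them.

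We show that the roots can nevertheless share the work. Each root receives a set of vertices, its *domain*, and answers only for cuts that have a side in that domain. Our main theorem covers all minimum cuts in this way and puts each vertex in at most 78 domains. So any cost that can be charged to the vertices of a domain is paid a constant number of times.

Section 2 develops the facts about uncrossing that we need, and Section 3 proves the theorem. The remaining sections apply it.

Section 4 represents all minimum cuts as closed sets of acyclic graphs of total size $O(m\log(n^2/m))$. The corresponding bounds in [Ga] are $O(nm\log(n^2/m))$ in general and $O(\kappa m\log(n^2/m))$ for unit capacities. (Zero capacities are allowed in [Ga] but not here.) Our size is always $O(n^2)$, and it is optimal up to the $O(\log n)$ bits in a word. If $G$ is kept, $O(n\log n)$ further words suffice.

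For connected undirected graphs with unit capacities the size is $O(\kappa n\log(n/\kappa))$. In that setting Kanevsky [Kan] represents the minimum separators in space $O(\kappa^2n)$. Pettie and Yin [PY] give an $O(\kappa n)$-space structure for a different task, deciding whether two given vertices are separated by a minimum cut.

Section 5 gives the construction. For polynomially bounded integer capacities it takes randomized time $nm^{1+o(1)}$. The bound in [Ga], for unit capacities, is $O(\kappa\min\{\kappa,\sqrt n\}nm)$. A single minimum cut can be found faster [CMT].

Section 6 treats network design. Ravi and Williamson announced an $O(\log k)$-approximation for the minimum-cost $k$-connected spanning subgraph problem, but later withdrew the claim [RW]. That ratio was then obtained for undirected graphs with $n\ge6k^2$ [CVV]. A constant ratio is known for undirected graphs when $n$ is still larger compared with $k$ [CV]. For general $k$, Fakcharoenphol and Laekhanukit [FL] achieved $O(\log^2k)$. Nutov [N] achieved $O(\log k\cdot\log\frac n{n-k})$, through a ratio $O(\log\frac n{n-k})$ for raising the connectivity by one. We obtain ratio 78 for raising the connectivity, and hence $O(\log k)$ for all $n$ and $k$, in directed and undirected graphs. We have not tried to optimize the constant.

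We use the following conventions. A *network* is a digraph with positive vertex capacities that is not complete and has no loops or parallel edges. An undirected graph is treated as a symmetric digraph. We put $n=|V|$ and $m=\max\{|E|,n\}$, and $\log x$ means $\max\{1,\log_2x\}$. For $X\subseteq V$, $c(X)$ is the total capacity of $X$ and $m(X)$ is the number of edges with tail in $X$. The set $\Gamma(X)$ consists of the vertices outside $X$ that are entered by an edge from $X$.

Two sets *meet* if they have a common element. A *ring family* is closed under union and intersection. An *intersecting family* is closed under union and intersection of members that meet. The nodes of each of our dags (directed acyclic graphs) are disjoint nonempty subsets of $V$. A set of nodes is *closed* if no edge leaves it, and we identify such a set with the union of its nodes. The *closure* of a node is the least closed set containing it.

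## 2. Sides and chains

This section shows that the minimum cuts with a small side through a given vertex fit into one sparse dag.

Scale the capacities so that $c(V)-\kappa=1$. Every cut $(A,B)$ then satisfies
$$c(A)+c(B)\le1, \tag{1}$$
with equality exactly for the minimum cuts. For $X\subseteq V$ define
$$X^*=V-X-\Gamma(X),$$
and write $x^*$ for $\{x\}^*$. Then $(X\cup Y)^*=X^*\cap Y^*$, so $X^*$ shrinks as $X$ grows. Since capacities are positive, a minimum cut $(A,B)$ has $B=A^*$.

A nonempty set $X$ is *tight* if $c(X)+c(X^*)=1$. A tight set $A$ with $A^*\ne\emptyset$ is a *side*. Thus the sides are the first members of the minimum cuts. A side is *small* if its capacity is at most $1/2$.

In any minimum cut $(A,B)$, either $A$ is a small side of $G$ or $B$ is a small side of the reverse of $G$. So it is enough to study small sides. The first lemma is standard in connectivity augmentation (see [J, FJ, KN, N]).

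**Lemma 2.1.** Let $A$ and $A'$ be sides that meet.

(i) If $A^*$ meets $A'^*$, then $A\cap A'$ and $A\cup A'$ are sides, and $(A\cap A')^*=A^*\cup A'^*$.

(ii) The hypothesis of (i) holds if $A$ and $A'$ are both small, or if both are contained in one side.

**Proof.** We have
$$\big[c(A\cap A')+c(A^*\cup A'^*)\big]+\big[c(A\cup A')+c(A^*\cap A'^*)\big]=2.$$
The pair in the first bracket is a cut. So the first bracket is at most 1 and the second is at least 1. Under the hypothesis of (i) the second pair is also a cut. Then both pairs are minimum cuts, which proves (i).

If $A$ and $A'$ are small then $c(A\cup A')<1$, because they meet. Hence $c(A^*\cap A'^*)>0$. If both lie in a side $Z$, then $A^*\cap A'^*\supseteq Z^*\ne\emptyset$. ∎

The union of two small sides need not be small, so Lemma 2.1 cannot be iterated on unions. It can be iterated on intersections, and this suffices.

**Lemma 2.2.** Let $A_1,\dots,A_t$ be small sides with a common vertex. Their union is tight. In particular it has capacity at most 1.

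**Proof.** Let $I$ range over the nonempty subsets of $\{1,\dots,t\}$. By Lemma 2.1 and induction,
$$c\Big(\bigcap_{i\in I}A_i\Big)+c\Big(\bigcup_{i\in I}A_i^*\Big)=1.$$
Multiply by $(-1)^{|I|+1}$ and sum over $I$. Inclusion-exclusion turns the first terms into $c(\bigcup_iA_i)$. Its dual form turns the second terms into $c(\bigcap_iA_i^*)$. The right sides sum to 1. ∎

A *chain* is a sequence $K_0,\dots,K_q$ of disjoint nonempty sets such that each prefix $U_i=K_0\cup\dots\cup K_i$ is tight. Write $U=U_q$, and for $i\ge1$ put
$$R_i=U_{i-1}^*-U_i^*.$$
Tightness gives $c(R_i)=c(K_i)$. The sets $R_1,\dots,R_q,U^*$ partition $K_0^*$. A vertex $v$ lies in $R_i$ exactly when $i$ is the first index with $v\notin K_i^*$.

The *dag of the chain* has nodes $K_0,\dots,K_q$. It has an edge from every other node to $K_0$. For $1\le i<j$ it has an edge from $K_j$ to $K_i$ if $R_i\not\subseteq K_j^*$. The next lemma is a vertex analog of Gabow's recovery of a Picard-Queyranne dag from its nodes [Ga, Lemma 8.2; PQ].

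**Lemma 2.3.** Consider a chain and its dag.

(i) A union $A$ of nodes that includes $K_0$ is tight iff it is closed. In that case
$$A^*=U^*\cup\bigcup\{R_i\mid K_i\not\subseteq A\}. \tag{2}$$
Hence every nonempty closed set, except possibly $U$, is a side.

(ii) The dag has size $O(\min\{|U|+m(U),\,|U|^2\})$. It can be computed from the chain and $G$ in time $O(|U|+m(U))$.

(iii) If the prefixes form a maximal nested sequence in a ring family of tight sets, then every member of that family is closed.

**Proof.** (i) We have $U^*\subseteq A^*\subseteq K_0^*$, and $A^*$ misses $R_i$ when $K_i\subseteq A$. So $A^*$ is contained in the right side of (2). That set has capacity $c(U^*)+c(U-A)=1-c(A)$. Therefore $A$ is tight iff (2) holds.

Equation (2) says that $R_i\subseteq K_j^*$ whenever $K_j\subseteq A$ and $K_i\not\subseteq A$. For $j<i$ this is automatic. For $j>i$ it says that there is no edge from $K_j$ to $K_i$. Finally, if $A\ne U$ then the right side of (2) is nonempty.

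(ii) Scan the nodes in order. For each vertex of $U\cup\Gamma(U)$ record the first $i$ for which it lies in $K_i\cup\Gamma(K_i)$. Each vertex of $K_j\cup\Gamma(K_j)$ then yields at most one edge leaving $K_j$. Discard parallel edges. Both bounds follow.

(iii) Let $A$ belong to the family. It contains the least member $K_0$. For $i\ge1$ the set $(A\cap U_i)\cup U_{i-1}$ belongs to the family, so it equals $U_{i-1}$ or $U_i$. Thus $A$ is a union of nodes, and (i) applies. ∎

## 3. Local roots

This section proves the main theorem. It covers the small sides by *pieces* of two kinds.

* A *fan* is a pair $(e,W)$ with $e\in W\subseteq V$. It *holds* the sides $A$ with $e\in A\subseteq W$. Its domain is $W$ and its root is $e$.
* A *nest* is a side $Z$. It *holds* the sides contained in $Z$. Its domain is $Z$, and any vertex of $Z^*$ serves as its root.

By Lemma 2.1, the sides held by a nest form an intersecting family. So do the sets $A^*$, as $A$ ranges over the sides held by a fan.

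**Theorem 3.1.** Every network has a collection of pieces such that each small side is held by a piece and each vertex lies in the domains of at most 39 pieces.

Applying the theorem to $G$ and to its reverse accounts for all minimum cuts, with each vertex in at most 78 domains.

To begin the proof, call a side $Y$ a *seed* if $1/6<c(Y)\le1/3$. Choose a maximal collection $\mathcal Y$ of pairwise disjoint seeds, and let $Q$ be its union. For $Y\in\mathcal Y$ and $R\subseteq Y^*$ define
$$W(Y,R)=\{x\mid c(x^*\cap R)>1/2-c(Y)\}.$$
We first treat the small sides that meet $Q$.

**Lemma 3.1.** For each $Y\in\mathcal Y$ there are one nest and some fans that together hold all small sides meeting $Y$. The nest is contained in $W(Y,Y^*)$. The fans have domains $W(Y,R)$ for pairwise disjoint sets $R\subseteq Y^*$.

**Proof.** Let $A$ be a small side meeting $Y$. By Lemma 2.1, $A\cup Y$ is a side, so
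$$c((A\cup Y)^*)=1-c(A\cup Y)>1/2-c(Y).$$
Each $x\in A\cup Y$ has $x^*\supseteq(A\cup Y)^*$. Hence
$$A\cup Y\subseteq W(Y,R)\quad\text{whenever }(A\cup Y)^*\subseteq R\subseteq Y^*. \tag{3}$$

Fix any $b\in Y^*$. Consider the sides $Z$ with $Y\subseteq Z\subseteq W(Y,Y^*)$ and $b\in Z^*$. By (3), $Y$ is one of them. By Lemma 2.1(i) they are closed under union. Take the largest, $Z_Y$, as the nest. By (3) it holds every small side $A$ that meets $Y$ and has $b\in A^*$.

Let $\mathcal A$ consist of the small sides $A$ that meet $Y$ and have $b\notin A^*$. Form the hypergraph whose edges are the sets $(A\cup Y)^*$ for $A\in\mathcal A$. Consider a connected component, and let $R$ be the union of its edges. Distinct components give disjoint sets $R\subseteq Y^*-\{b\}$.

List the members $A_1,\dots,A_t$ of $\mathcal A$ in this component so that each edge after the first meets an earlier edge. Lemma 2.1(i) and induction on $j$ show that
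$$Z_j=\bigcap_{i\le j}(A_i\cup Y)\quad\text{is a side, with}\quad Z_j^*=\bigcup_{i\le j}(A_i\cup Y)^*.$$
So $Z_t^*=R$. Since $b\in Y^*-R$, we have $Z_t\ne Y$. Choose $e\in Z_t-Y$. This vertex lies in every $A_i$, and by (3) the fan $(e,W(Y,R))$ holds every $A_i$. Take one such fan for each component. ∎

The next count is the reason that the overlap does not depend on $n$ or $\kappa$.

**Lemma 3.2.** As $Y$ ranges over $\mathcal Y$, a vertex lies in at most 17 of the nests of Lemma 3.1, and in the domains of at most 17 of the fans.

**Proof.** Fix a vertex $x$. By (1), $c(x^*)<1$.

For any vertex $v$, the seeds $Y\in\mathcal Y$ with $v\in Y^*$ have total capacity less than 1. Indeed they are disjoint, and if there are any, their union forms a cut with $\{v\}$. Therefore
$$\sum_{Y\in\mathcal Y}c(Y)\,c(x^*\cap Y^*)=\sum_{v\in x^*}c(v)\sum_{Y\in\mathcal Y:\ v\in Y^*}c(Y)<1. \tag{4}$$

If $x\in W(Y,R)$, then
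$$c(Y)\,c(x^*\cap R)>c(Y)\big(1/2-c(Y)\big)\ge1/18,$$
because $1/6<c(Y)\le1/3$. So each nest containing $x$ accounts for more than $1/18$ of the sum (4). The sets $R$ of one seed are disjoint, so the fans whose domains contain $x$ also account for separate portions of (4), each larger than $1/18$. ∎

It remains to treat the small sides disjoint from $Q$. None of them is a seed, by the maximality of $\mathcal Y$. Call such a side *light* if its capacity is at most $1/6$, and *heavy* if its capacity exceeds $1/3$.

**Lemma 3.3.** The light sides are held by pairwise disjoint nests. The heavy sides are held by fans, with each vertex in the domains of at most 4 of them.

**Proof.** If two light sides meet, their union is a side disjoint from $Q$ with capacity at most $1/3$. It is not a seed, so it is light. Hence the maximal light sides are pairwise disjoint. Take them as nests.

Call a minimal heavy side a *core*. The intersection of two distinct cores is empty or light, by Lemma 2.1 and minimality. So their union has capacity more than $2/3-1/6=1/2$. It follows that each heavy side contains exactly one core.

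For a core $H$, let $W_H$ be the union of the heavy sides containing $H$. Take the fan $(e,W_H)$ for any $e\in H$. These fans hold all heavy sides.

Suppose $x$ lies in $W_{H_1},\dots,W_{H_t}$ for distinct cores $H_i$, where $t\ge2$. Choose heavy sides $A_i\supseteq H_i\cup\{x\}$. For $i\ne j$ the set $A_i\cap A_j$ is a side containing $x$. It is not heavy, since its core would then equal both $H_i$ and $H_j$. So it lies in the maximal light side $M$ containing $x$.

Thus the sets $A_i-M$ are pairwise disjoint. Lemma 2.2, applied to $M,A_1,\dots,A_t$, gives
$$1\ \ge\ c(M)+\sum_ic(A_i-M)\ >\ \frac t3-(t-1)\,c(M)\ \ge\ \frac{t+1}6.$$
Hence $t\le4$. ∎

The three lemmas prove Theorem 3.1, since $17+17+1+4=39$.

## 4. The representation

This section converts the pieces into dags and bounds their total size.

A *representation* of a network is a list of dags, each marked forward or backward. In a forward dag every nonempty closed set $A$ is a side and stands for the cut $(A,A^*)$. One exception is allowed: the set $U$ of all nodes is ignored if $U^*=\emptyset$. Backward dags are defined in the same way on the reverse of $G$. Every minimum cut must be obtained from at least one dag. The *size* counts the edges of the dags and the vertices listed in their nodes.

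For nests we use Gabow's tree of posets, in the following form.

**Lemma 4.1** [Ga, Sections 2–4]. Let $\mathcal F$ be an intersecting family of nonempty subsets of $Z$, with $Z\in\mathcal F$. There is a rooted tree with a set $S_x\in\mathcal F$ at each node $x$, having these properties.

(i) The root has set $Z$. The children of $x$ have disjoint subsets of $S_x$, each with at most $|S_x|/2$ elements.

(ii) Node $x$ carries the ring family $\mathcal R_x=\{X\in\mathcal F\mid e_x\in X\subseteq S_x\}$ for some $e_x\in S_x$. It may also carry a subfamily of $\mathcal F$ of the form
$$\{X-K\mid X\in\mathcal R_x,\ K\subsetneq X\subseteq K'\},\qquad K,K'\in\mathcal R_x.$$

(iii) Each member of $\mathcal F$ belongs to a family carried by some node.

Suppose that for each $e\in S_x$ we are given a dag of size $O(m)$ for the family $\{X\in\mathcal F\mid e\in X\subseteq S_x\}$. Then the families and children of $x$ can be found in time $O(|S_x|\,m)$.

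**Theorem 4.1.** Every network has a representation of size $O(m\log(n^2/m))$ in which each vertex occurs in $O(\log n)$ dags. The representation can be stored as a list of chains occupying $O(n\log n)$ words. Given $G$, the dag of a chain with union $U$ is recovered in time $O(|U|+m(U))$.

**Proof.** Take the pieces of Theorem 3.1. We build the forward dags, and the backward dags are symmetric.

The small sides held by a fan $(e,W)$ are closed under intersection. So their nonempty unions form a ring family, whose members are tight by Lemma 2.2. A maximal nested sequence in this family gives a chain. By Lemma 2.3 its dag is a valid forward dag, and each small side held by the fan is closed in it. Call $W$ the *range* of this dag.

For a nest $Z$, apply Lemma 4.1 to the sides contained in $Z$. At a node $x$, a maximal nested sequence in $\mathcal R_x$ gives a chain. By Lemma 2.3 the nonempty closed sets of its dag are exactly the members of $\mathcal R_x$. If $x$ carries a second family, do the same with the members of $\mathcal R_x$ between $K$ and $K'$, and then delete the node $K_0=K$. One bit stored with the chain records this deletion. Call $S_x$ the range of these dags.

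Every small side is now represented. Fix $i\ge0$ and consider the ranges $X$ with $n/2^{i+1}<|X|\le n/2^i$. Those belonging to different nodes of one tree are disjoint, by Lemma 4.1(i). So by Theorem 3.1 each vertex lies in the ranges of $O(1)$ of these dags. Summing over $i$ gives the bounds $O(\log n)$ and $O(n\log n)$.

By Lemma 2.3(ii), the dags for one value of $i$ have total size
$$O(\min\{m,\ n^2/2^i\}).$$
The values $i\le\log(n^2/m)$ contribute $O(m)$ each. The remaining values contribute $O(m)$ in all. ∎

A cut may be obtained from several dags, but from at most $O(\log n)$ of them.

**Corollary 4.1.** A connected, noncomplete undirected graph with unit capacities has a representation of size $O(\kappa n\log(n/\kappa))$. The chains, together with a subgraph from which their dags can be recovered, occupy $O(\kappa n+n\log n)$ words.

**Proof.** Let $p_G(u,v)$ be the greatest number of internally disjoint paths joining $u$ and $v$ in $G$. Nagamochi and Ibaraki [NI] give a spanning subgraph $G'$ with at most $(\kappa+1)n$ edges such that $p_{G'}(u,v)\ge\min\{p_G(u,v),\kappa+1\}$ for all $u,v$. So $G'$ has connectivity $\kappa$, and every minimum cut of $G$ is one of $G'$.

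Conversely let $(A,B)$ be a minimum cut of $G'$. If $G$ had an edge $uv$ with $u\in A$ and $v\in B$, then $p_G(u,v)\ge p_{G'}(u,v)+1=\kappa+1$. This would force $p_{G'}(u,v)\ge\kappa+1$, a contradiction. So the two graphs have the same minimum cuts, and we apply Theorem 4.1 to $G'$. ∎

Two examples put Theorem 4.1 in perspective. First, take disjoint sets $P,P'$ of about $n/2$ vertices each, with an arbitrary set of edges from $P$ to $P'$. Add one vertex joined in both directions to all others, and use unit capacities. The least side containing $p\in P$ consists of $p$ and its out-neighbors in $P'$. So the minimum cuts determine the graph. Counting these graphs shows that any encoding of the minimum cuts needs $\Omega(m\log(n^2/m))$ bits in the worst case, for $4n\le m\le n^2/10$.

Second, the uncrossing rule of Lemma 2.1(i) would not by itself give even size $O(n^2)$. For each $p\in P$ choose an arbitrary ring family of nonempty subsets of $P'$, and take all pairs $(\{p\},B)$ with $B$ in that family. These pairs obey the rule, and there are $2^{\Omega(n^3)}$ choices. Our bound depends on inequality (1) as well.

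## 5. Constructing the representation

This section finds the pieces and their dags without listing all small sides.

For a vertex $a$ and a vertex $t\in a^*$, let $\mathcal L(a,t)$ be the family of sides $A$ with $a\in A$ and $t\in A^*$. It is a ring family, by Lemma 2.1. Compute a maximum flow from $a$ to $t$, splitting vertices in the usual way. If its value exceeds $\kappa$, the family is empty. Otherwise a topological order of the Picard-Queyranne dag [PQ] gives a maximal nested sequence in $\mathcal L(a,t)$. Lemma 2.3 then gives a dag whose nonempty closed sets are exactly the members of $\mathcal L(a,t)$. Call this computation a *probe* of $a$.

To *scan* $a$, make $\Theta(\log n)$ independent probes, choosing $t\in a^*$ with probability proportional to $c(t)$. (Do nothing if $a^*=\emptyset$.) Sampling terminals by capacity goes back to [HRG]. A small side $A$ containing $a$ has $c(A^*)\ge1/2$, while $c(a^*)<1$. So each probe contains $A$ with probability more than $1/2$. A scan therefore finds any one specified small side through $a$ with high probability.

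To *restrict* a dag to a set $X$, delete each node not contained in $X$ and every node from which such a node can be reached. The closed sets that remain are those inside $X$. This takes time $O(m)$.

Call a node *big* if its capacity exceeds $1/6$. A dag has at most five big nodes. Its *low part* is the largest closed set with no big node. If a closed set with no big node has capacity above $1/6$, then its shortest prefix in chain order with capacity above $1/6$ is a seed.

**Theorem 5.1.** For any network, the pieces of Theorem 3.1 and the representation of Theorem 4.1 can be found with high probability using $O(n\log n)$ maximum flow computations on graphs of size $O(m)$, plus time $O(nm\log n)$. They can be found deterministically using $O(n^2)$ such computations, plus time $O(n^2m)$.

**Proof.** First scan every vertex in $G$ and in its reverse, recording only flow values. The least value is $\kappa$. Then perform the following steps on both graphs.

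*Step 1: seeds.* Start with $Q=\emptyset$ and consider each vertex $a$ in turn. If $a\notin Q$, scan it and restrict each dag to $V-Q$.

If a seed in such a dag contains a big node, the closure of that node is a seed. If a seed contains no big node, the low part has a prefix that is a seed. So each dag can be tested in time $O(m)$. If a seed is found, add one to $\mathcal Y$ and update $Q$. Afterwards no seed through $a$ avoids $Q$. Hence the final $\mathcal Y$ is maximal.

*Step 2: the pieces of a seed $Y$.* Choose $b\in Y^*$. Each set $W(Y,R)$ can be computed in time $O(m)$. To get $Z_Y$, probe some $y\in Y$ with $t=b$, restrict to $W(Y,Y^*)$, and take all remaining nodes.

For $y\in Y$, the members of $\mathcal A$ containing $y$ are closed under intersection, by Lemma 2.1. Let $A_y$ be the least of them, if there are any. Scan $y$. In each dag, (2) identifies the least nonempty closed set $A$ with $b\notin A^*$, if one exists. If this set is small it contains $A_y$. Then $A_y$ belongs to the same probe, so the two sets are equal. Thus the scan finds $A_y$.

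Every $A\in\mathcal A$ contains some $A_y$, and then $(A\cup Y)^*\subseteq(A_y\cup Y)^*$. So the sets $A_y$ alone determine the components $R$ and valid roots $e$ in Lemma 3.1.

*Step 3: light and heavy sides.* Scan each $x\notin Q$ and restrict each dag to $V-Q$. No closed set is a seed, so each low part is empty or light. The largest low part is the maximal light side through $x$, if there is one. Also record the closure of each big node whenever that closure is small. Each recorded set is a heavy side.

Suppose $x\in W_H$, and let $A$ be the least heavy side containing $H\cup\{x\}$. In a probe containing $A$, some big node lies in $A$, since otherwise a prefix of $A$ would be a seed. The closure of this node is a heavy side through $x$ inside $A$. Its core is $H$, so it equals $A$. Hence the recorded sides with core $H$ have union $W_H$ and intersection $H$.

Two heavy sides have the same core iff their intersection has capacity above $1/3$. Group the recorded sides by comparing each with one representative of every group formed so far. A vertex lies in at most four representatives, by Lemma 3.3. So this takes time $O(n)$ per side.

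*Step 4: the dag of a fan $(e,W)$.* Scan $e$. For each $x\in W$ and each dag in which $x$ occurs, compute the closure of the node containing $x$. Keep it if it is small and contained in $W$. As in Step 2, it is then the least small side containing $e$ and $x$.

Every small side held by the fan is a union of kept sets. Sort the distinct kept sets by cardinality and form successive unions. Each new set adds exactly the vertices $x$ for which it was kept. So this gives the maximal nested sequence required in Theorem 4.1. Apart from the flows, the time is $O(|W|\,m\log n)$.

*Step 5: the dags of a nest $Z$.* Fix $t\in Z^*$ and probe each $e\in Z$ with this $t$. Restricting these dags to $S_x$ gives the input needed for Lemma 4.1. Apart from the flows, the time is $O(|Z|\,m\log n)$.

The seeds are disjoint, and the domains have total cardinality $O(n)$ by Theorem 3.1. So there are $O(n)$ scans and $O(n)$ other probes, and the time bound follows.

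Each scan must find at most $O(n)$ particular small sides. These are determined before its random choices are made, so a union bound gives success with high probability. For the deterministic version, let a scan of $a$ probe every $t\in a^*$. ∎

For polynomially bounded integer capacities a maximum flow can be found in randomized time $m^{1+o(1)}$ [CKL]. The construction then takes time $nm^{1+o(1)}$.

## 6. Connectivity augmentation

This section uses Theorem 3.1 to charge cost, rather than space, to the domains.

We are given a network with rational capacities and a set $L$ of *links*. These are edges that may be added, and link $f$ has a rational cost $w_f\ge0$. A link *crosses* a pair $(A,B)$ if it goes from $A$ to $B$. The *augmentation problem* asks for a cheapest set of links that crosses every minimum cut. We assume that $L$ itself does so. With unit capacities, this is the problem of raising the connectivity from $\kappa$ to at least $\kappa+1$.

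For a family $\mathcal C$ of pairs of disjoint nonempty sets, define
$$P(\mathcal C)=\Big\{z\in\mathbf R^L\ \Big|\ z\ge0,\ \sum_{f\text{ crosses }(A,B)}z_f\ge1\ \text{ for all }(A,B)\in\mathcal C\Big\}.$$
Let $\tau$ be the minimum of $\sum_fw_fz_f$ over $P(\mathcal C)$ when $\mathcal C$ is the family of all minimum cuts. It is a lower bound on the optimum cost.

We use a theorem of Frank, which extends the submodular flow approach of [FT].

**Lemma 6.1** [F]. Suppose $\mathcal C$ contains $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$ whenever it contains pairs $(A,B)$ and $(A',B')$ such that $B$ meets $B'$. Then every vertex of $P(\mathcal C)$ is integral.

By reversing the links, the lemma also holds with "$A$ meets $A'$" in place of "$B$ meets $B'$".

**Theorem 6.1.** For a directed or undirected network, a solution to the augmentation problem of cost at most $78\tau$ can be found in deterministic polynomial time.

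**Proof.** Consider the directed case. Compute the pieces for $G$. For one piece, let $\mathcal C$ consist of the cuts $(A,A^*)$ for all sides $A$ that it holds, small or not. By Lemma 2.1, Lemma 6.1 applies to $\mathcal C$ if the piece is a fan. Its reversed form applies if the piece is a nest.

We can separate over $P(\mathcal C)$ in polynomial time. For fixed $a$ and $t$, the sides in $\mathcal L(a,t)$ that are held by the piece form a ring family, which we obtain from one probe. On this family the total $z$-value of the links crossing $(A,A^*)$ is a submodular function of $A$, by Lemma 2.1(i). So it can be minimized in polynomial time. Hence a cheapest vertex of $P(\mathcal C)$ can be found in polynomial time [GLS]. Buy the links in its support. By integrality they cost no more than the minimum over $P(\mathcal C)$.

Let $z$ attain $\tau$. Any link crossing a member of $\mathcal C$ has its tail in the domain of the piece. So $z$ stays in $P(\mathcal C)$ when all other coordinates are set to zero. The links bought for the piece therefore cost at most
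$$\sum\{w_fz_f\mid\text{the tail of }f\text{ lies in the domain}\}.$$
By Theorem 3.1 these sums total at most $39\tau$. The links bought so far cross every minimum cut $(A,B)$ with $c(A)\le1/2$. Repeat with all edges and links reversed. This handles the remaining minimum cuts at a further cost of at most $39\tau$.

In the undirected case, replace each link by two opposite links, each with the original cost and the original $z$-value. This doubles the cost of $z$. One pass now suffices, because $(B,A)$ is a minimum cut whenever $(A,B)$ is. The total cost is again at most $78\tau$. ∎

In the *minimum-cost $k$-connected spanning subgraph problem* we are given a $k$-vertex-connected graph with nonnegative edge costs. We seek a cheapest spanning subgraph that is still $k$-vertex-connected.

**Corollary 6.1.** For directed and undirected graphs and every $k$ with $1\le k<n$, this problem can be approximated in polynomial time within a factor $78(1+1/2+\dots+1/k)$.

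**Proof.** Use unit capacities and start with no edges. While the current subgraph has connectivity $j<k$, apply Theorem 6.1 to it, with the unused edges as links. Each round increases the connectivity.

Let $O$ be an optimum solution, and let $(A,B)$ be a minimum cut of the current subgraph. By Menger's theorem, $O$ has $k$ internally disjoint paths from a vertex of $A$ to a vertex of $B$. At least $k-j$ of them avoid the separator. So at least $k-j$ edges of $O$ cross $(A,B)$, and none of these is in the current subgraph.

Giving value $1/(k-j)$ to each unused edge of $O$ shows that $\tau\le w(O)/(k-j)$ in this round. Summing over $j=0,\dots,k-1$ gives the bound. ∎

## References

[CKL] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time", *Proc. 63rd Annual Symp. on Found. of Comp. Sci.*, 2022, pp. 612–623.

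[CMT] J. Chuzhoy, R. Mosenzon and O. Trabelsi, "Faster algorithms for global minimum vertex-cut in directed graphs", arXiv:2512.24355.

[CV] J. Cheriyan and L.A. Végh, "Approximating minimum-cost $k$-node connected subgraphs via independence-free graphs", *SIAM J. Comput., 43*, 2014, pp. 1342–1362.

[CVV] J. Cheriyan, S. Vempala and A. Vetta, "An approximation algorithm for the minimum-cost $k$-vertex connected subgraph", *SIAM J. Comput., 32*, 2003, pp. 1050–1055.

[F] A. Frank, "Rooted $k$-connections in digraphs", *Discrete Appl. Math., 157*, 2009, pp. 1242–1254.

[FJ] A. Frank and T. Jordán, "Minimal edge-coverings of pairs of sets", *J. Comb. Th., B, 65*, 1995, pp. 73–110.

[FL] J. Fakcharoenphol and B. Laekhanukit, "An $O(\log^2k)$-approximation algorithm for the $k$-vertex connected spanning subgraph problem", *SIAM J. Comput., 41*, 2012, pp. 1095–1109.

[FT] A. Frank and É. Tardos, "An application of submodular flows", *Linear Algebra and Its Applications, 114/115*, 1989, pp. 329–348.

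[Ga] H.N. Gabow, "Centroids, representations and submodular flows", Tech. Rept. CU-CS-660-93, University of Colorado at Boulder, 1993; also *J. Algorithms, 18*, 1995, pp. 586–628. Section and lemma numbers refer to the report.

[GLS] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, 1988.

[HRG] M.R. Henzinger, S. Rao and H.N. Gabow, "Computing vertex connectivity: new bounds from old techniques", *J. Algorithms, 34*, 2000, pp. 222–250.

[J] T. Jordán, "On the optimal vertex-connectivity augmentation", *J. Comb. Th., B, 63*, 1995, pp. 8–20.

[Kan] A. Kanevsky, "On the number of minimum size separating vertex sets in a graph and how to find all of them", *Proc. 1st Annual ACM-SIAM Symp. on Disc. Algorithms*, 1990, pp. 411–421.

[KN] G. Kortsarz and Z. Nutov, "Approximating $k$-node connected subgraphs via critical graphs", *SIAM J. Comput., 35*, 2005, pp. 247–257.

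[N] Z. Nutov, "Approximating minimum-cost edge-covers of crossing biset-families", *Combinatorica, 34*, 2014, pp. 95–114.

[NI] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph", *Algorithmica, 7*, 1992, pp. 583–596.

[PQ] J.-C. Picard and M. Queyranne, "On the structure of all minimum cuts in a network and applications", *Math. Prog. Study, 13*, 1980, pp. 8–16.

[PY] S. Pettie and L. Yin, "The structure of minimum vertex cuts", *Proc. 48th Int. Colloq. on Automata, Languages and Programming*, 2021; arXiv:2102.06805.

[RW] R. Ravi and D.P. Williamson, "An approximation algorithm for minimum-cost vertex-connectivity problems", *Algorithmica, 18*, 1997, pp. 21–43; erratum, *Algorithmica, 34*, 2002, pp. 98–107.
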